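# The Best Worst-Case Rate of Finite-Rank $H_\infty$ Synthesis for Left-Invertible Multi-Delay Systems, and the Failure of Fixed Bases for Incommensurate Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peet's convex formulation of $H_\infty$ state-feedback synthesis for multi-delay systems searches for an operator which is a multiplier plus a term of finite rank $N$. This term is built from a basis which the user is free to choose, and we determine how much accuracy that freedom can buy. For every stabilizable, left-invertible plant with arbitrary delays, a basis of monomials and exponentials computed from the plant gives a semidefinite program whose bound exceeds the optimal norm by $O(\sqrt{\log N/N})$. For every set of delays, a four-state plant shows that no basis does better. With two or more delays, this lower bound extends to all quadratic storage functions which couple the recent and remote halves of the history with rank $N$, including those with semi-separable kernels. Finally, if two delays are incommensurate, then no basis fixed in advance, and no hierarchy of upper bounds which is semialgebraic in the plant matrices, has any rate of convergence on this class. The plants in both lower bounds place no penalty on the control.

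**Index Terms.** Delay Systems, LMIs, Controller Synthesis, Lower Bounds.

## I. Introduction

A bound on the gain of a delay system is usually proved by exhibiting a storage function. In [1], which builds on the duality theory of [2], this function is $\langle\mathbf x,\mathcal P^{-1}\mathbf x\rangle$, where for a single unit delay
$$
\left(\mathcal P\begin{bmatrix}x\\ \phi\end{bmatrix}\right)(\theta)=\begin{bmatrix}Px+\int_{-1}^0Q(\eta)\phi(\eta)d\eta\\ Q(\theta)^Tx+S(\theta)\phi(\theta)+\int_{-1}^0R(\theta,\eta)\phi(\eta)d\eta\end{bmatrix}.
$$
The functions $Q$ and $R$ are expanded in a finite basis, so $\mathcal P$ is a multiplier plus an operator of some finite rank $N$. This makes the search a Semidefinite Program (SDP), and it also yields an explicit inverse. The computations in [1] use monomials and, on most examples, match Padé designs to several digits. However, the positivity and inversion theorems of [1] allow any basis. It is natural to ask what the best basis can guarantee, and whether monomials are as good.

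Later work has enlarged the search. Partial Integral Equation (PIE) methods use a different polynomial kernel on each side of the diagonal [3], [4], and non-polynomial bases appear in [5]. For stability with one delay, the Bessel-Legendre LMIs are feasible for every stable system at an order which can be estimated [6]. There are also convergence results for rational approximations of a given delay system [7], [8]. We know of no published rate, or lower bound, for the synthesis level which such certificates can prove.

Our starting point, in Section III, is that the error of a basis can be bounded by how well it reproduces each exponential $e^{j\omega\theta}$, weighted by the closed-loop response at frequency $\omega$. For a nearly optimal controller, this response can be enormous near the zeros of the plant. In Section IV we therefore put the corresponding exponentials into the basis. The resulting error is $O(\sqrt{\log N/N})$ for every stabilizable, left-invertible plant, and $O(\log N/N)$ if the disturbance has no direct feedthrough. The delays may be incommensurate, the control may be unpenalized, and zeros may lie on the imaginary axis.

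Section V shows that both rates are exact, including the logarithms. A certificate of rank $N$ turns out to impose a hidden limit of order $N$ on the closed-loop bandwidth. A Poisson integral, as in the waterbed theorems of [9], converts this limit into a loss of performance. With at least two delays, the argument uses only the rank of one off-diagonal block of the storage function, so it applies to PIE kernels as well.

It remains to ask whether the basis must depend on the plant. Section VI shows that it must when two delays are incommensurate. For any hierarchy of LMI or BMI bounds whose data are polynomial in the plant matrices, and any proposed rate, there is a single stable, left-invertible plant on which that rate fails.

These are worst-case statements, and the plants in Sections V and VI are singular. They do not conflict with the accuracy observed on the regular examples of [1].

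### A. Notation

The delays are $0<\tau_1<\dots<\tau_K=1$; rescaling time changes neither gains nor ranks. We use $j=\sqrt{-1}$, $s$ for the Laplace variable and $\theta$ for the spatial variable. We write $a\lesssim b$ if $a\le cb$, where $c$ denotes a positive constant which depends only on the plant and may change between lines.

The set $\mathbb A_0$ consists of the matrix functions which are analytic for $\operatorname{Re}s>0$, continuous for $\operatorname{Re}s\ge0$, real for real $s$, and zero at infinity. Stable, strictly proper rational functions are uniformly dense in $\mathbb A_0$. For nonzero scalar $g\in H_\infty$ and $\sigma>0$, we have the Poisson inequality [10]
$$
\log|g(\sigma)|\le\frac1\pi\int_{\mathbb R}\frac{\sigma\log|g(j\omega)|}{\sigma^2+\omega^2}\,d\omega. \tag{1}
$$

## II. The Synthesis Problem and Two Finite-Dimensional Results

We consider the plant
$$
\begin{aligned}
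\dot x(t)&=A_0x(t)+\textstyle\sum_iA_ix(t-\tau_i)+B_1w(t)+B_2u(t),\\
y(t)&=C_0x(t)+\textstyle\sum_iC_ix(t-\tau_i)+D_1w(t)+D_2u(t),
\end{aligned}\tag{2}
$$
where $x(t)\in\mathbb R^n$, and controllers
$$
u(t)=K_0x(t)+\sum_iK_{1i}x(t-\tau_i)+\sum_i\int_{-\tau_i}^0K_{2i}(\theta)x(t+\theta)d\theta \tag{3}
$$
with $K_{2i}\in L_2$. The plant is *stabilizable* if some such controller makes it exponentially stable. We denote by $\gamma^*$ the infimum of the closed-loop $L_2$-gain over these controllers. Define
$$
\Delta(s)=sI-A_0-\sum_iA_ie^{-\tau_is},\quad C(s)=C_0+\sum_iC_ie^{-\tau_is},\quad M(s)=\begin{bmatrix}\Delta(s)&-B_2\\C(s)&D_2\end{bmatrix}.
$$
The plant is *left-invertible* if $M(s)$ has full column rank for at least one $s$.

As in [1], let $Z=\mathbb R^n\times\prod_iL_2^n[-\tau_i,0]$. Let $X$ be the subspace of elements $(x,\phi_i)$ with $\phi_i\in H^1$ and $\phi_i(0)=x$, and define
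$$
\mathcal A(x,\phi_i)=\Big(A_0x+\sum_iA_i\phi_i(-\tau_i),\ \phi_i'\Big),\qquad \mathcal C(x,\phi_i)=C_0x+\sum_iC_i\phi_i(-\tau_i).
$$
For $z=(z_0,z_i)\in Z$ and a vector $v$ of the size of $y$, we abbreviate
$$
f_i=A_i^Tz_0+C_i^Tv,\qquad \mu=B_2^Tz_0+D_2^Tv,\qquad o=B_1^Tz_0+D_1^Tv.
$$

A *solution of level $\gamma$* is a pair $(\mathcal P,\mathcal Z)$ which satisfies the hypotheses of [1, Thm. 5]. That is, $\mathcal P=\mathcal P_{\{P,Q_i,S_i,R_{ik}\}}$ is self-adjoint and coercive with $\mathcal P(X)=X$, the operator $\mathcal Z$ has the form (3), and for some $\epsilon>0$,
$$
2\langle z,\mathcal A\mathcal Pz\rangle+2v^T\mathcal C\mathcal Pz+2\mu^T\mathcal Zz+2o^Tw-\gamma|w|^2-\gamma|v|^2\le-\epsilon\|z\|^2 \tag{4}
$$
for all $z\in X$ and all $w,v$. By [1, Thm. 3] and its proof, the feedback $u=\mathcal Z\mathcal P^{-1}\mathbf x$ and the function $V=\langle\mathbf x,\mathcal P^{-1}\mathbf x\rangle$ then satisfy
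$$
\dot V\le-\epsilon'V+\gamma|w|^2-|y|^2/\gamma\quad\text{for some }\epsilon'>0.
$$
The *order* of a solution is the rank of $\mathcal P-\operatorname{diag}(0,S_i)$. It is finite whenever the inversion formula [1, Thm. 9] applies.

We will need two facts about matrices. The first is the strict KYP lemma, which requires no controllability assumption [11], [12].

**Lemma 1.** *Let $E,L$ be real matrices of the same size, with $E$ surjective, and let $H$ be a real quadratic form. Suppose that the Hermitian extension of $H$ is negative at every complex $a\ne0$ such that either $Ea=0$ or $La=j\omega Ea$ for some real $\omega$. Then there is a real symmetric $Y$ with $2\langle YEa,La\rangle+H(a)<0$ for all real $a\neq0$.*

The second moves a matrix $T$ towards a matrix $D$ without leaving a ball. It is a form of the Möbius transformation used in loop shifting [13].

**Lemma 2.** *Let $\|D\|,\|T\|\le g<\rho$, and let $F$ be a scalar with $|F|\le1$. Put $H=\rho^2I-D^*D$. Then*
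$$
\Theta=F\big(H-(1-F)D^*(T-D)\big)^{-1}H
$$
*is well defined, and*
$$
\|D+(T-D)\Theta\|\le\rho,\qquad\|\Theta\|\le\frac{2\rho^2|F|}{\rho^2-g^2},\qquad\|I-\Theta\|\le\frac{2\rho^2|1-F|}{\rho^2-\|D\|^2}.
$$

*Proof.* Suppose $(H-(1-F)D^*(T-D))w'=FHw$, and let $\eta=(T-D)w'$. Then $Hw'-D^*\eta=F(Hw-D^*\eta)$. For any vector $a$,
$$
\rho^2|a|^2-|Da+\eta|^2=|H^{-1/2}(Ha-D^*\eta)|^2-|H^{-1/2}D^*\eta|^2-|\eta|^2.
$$
Comparing $a=w$ with $a=w'$ gives
$$
\rho^2|w|^2-|Dw+\eta|^2\ge\rho^2|w'|^2-|Tw'|^2\ge(\rho^2-g^2)|w'|^2.
$$
Taking $w=0$ shows that the inverse exists. For general $w$, we see that $T'=D+(T-D)\Theta$ has norm at most $\rho$. The other two bounds follow from the identities
$$
(\rho^2I-D^*T)\Theta=F(\rho^2I-D^*T'),\qquad H(I-\Theta)=(1-F)(\rho^2I-D^*T').\qquad\blacksquare
$$

## III. An LMI Formulation for a General Basis

In this section we associate an SDP with a space of basis functions and estimate its error. Let $W$ be a finite-dimensional space of smooth real functions which contains the constants and is closed under differentiation.

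### A. A Parametrization of Operators

Let $Z_W\subset Z$ consist of the elements whose function components have entries in $W$, and let $X_W=X\cap Z_W$. Note that $\mathcal AX_W\subset Z_W$. Let $\Pi$ be the orthogonal projection onto $X_W$, and define
$$
\mathcal Sz=\big(0,\,-\theta z_i(\theta)/\tau_i\big).
$$
If each $z_i\in H^1$, then $\mathcal Sz\in X$, and integration by parts gives
$$
\begin{aligned}
2\langle z,\mathcal A\mathcal Sz\rangle+2v^T\mathcal C\mathcal Sz&=\sum_i\Big(2f_i^Tz_i(-\tau_i)-|z_i(-\tau_i)|^2-\|z_i\|^2/\tau_i\Big)\\
&\le\sum_i\Big(|f_i|^2-\|z_i\|^2/\tau_i\Big)=:\Sigma(z,v).
\end{aligned}\tag{5}
$$

The decision variables are a symmetric operator $Y$ on $X_W$, a scalar $\lambda>0$, and a linear map $\mathcal Z$ on $Z_W$. The constraints are
$$
\mathcal P_0:=\Pi Y\Pi+\lambda\mathcal S\ge0 \tag{6}
$$
and, for all nonzero $(z,v)$ with $z\in Z_W$,
$$
2\langle z,\mathcal AY\Pi z\rangle+2v^T\mathcal CY\Pi z+2\mu^T\mathcal Zz+\lambda\Sigma(z,v)+|o|^2/\gamma-\gamma|v|^2<0. \tag{7}
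$$
Both are LMIs of size $O(\dim W)$. For (7), take a Schur complement. Constraint (6) reads $Y+\lambda S_W\ge0$, where $S_W$ is the fixed quadratic form $e\mapsto\inf\{\langle z,\mathcal Sz\rangle:\Pi z=e\}$ on $X_W$. Let $\gamma(W)$ be the infimum of the feasible $\gamma>0$.

**Lemma 3.** *If (6) and (7) hold, then there is a solution of level $\gamma$ and order at most $n(1+K\dim W)$. Moreover, $\gamma^*\le\gamma(W)$.*

*Proof.* Write $z=z'+z''$ with $z'\in Z_W$ and $z''\perp Z_W$, and set $\mathcal Zz=\mathcal Zz'$. Replacing $z'$ by $z$ in (7) changes only the term $\lambda\Sigma$, which decreases by at least $\lambda\|z''\|^2$. By (5) and $2o^Tw-\gamma|w|^2\le|o|^2/\gamma$, the left side of (4) for $\mathcal P_0$ is therefore at most a negative multiple of $\|z\|^2+|v|^2$.

For $z\in X$, integration by parts also gives $\langle z,\mathcal Az\rangle+v^T\mathcal Cz\lesssim|z_0|^2+|v|^2$. Hence (4) holds for the coercive operator $\mathcal P=\mathcal P_0+\epsilon I$ when $\epsilon$ is small.

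The multipliers of $\mathcal P$ are $S_i=(\epsilon-\lambda\theta/\tau_i)I$, and its remaining part has range in $Z_W$. Since $\epsilon I+\lambda\mathcal S$ is a bijection of both $Z$ and $X$, and $\Pi$ has range in $X$, we have $\mathcal P(X)=X$. Finally, $\mathcal Z\mathcal P^{-1}$ is bounded on $Z$ and so has the form (3). $\blacksquare$

### B. The Error of a Basis

Suppose that the plant is stabilizable, and let $\hat K(s)$ be the transfer function of a stabilizing controller (3). Then $\hat K/(s+1)\in\mathbb A_0$, and $(s+1)(\Delta-B_2\hat K)^{-1}$ is bounded for $\operatorname{Re}s\ge0$. By rational approximation and a Neumann series, there is a stable, proper, rational $K_r$ such that
$$
G_0=(\Delta-B_2K_r)^{-1}\in\mathbb A_0,\qquad\|G_0(s)\|\lesssim(1+|s|)^{-1}.
$$
We fix $K_r$ for each plant. For $U\in\mathbb A_0$, the control $u=K_rx+Uw$ gives the following transfer functions from $w$ to $x$ and $y$:
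$$
\Xi_U=G_0(B_1+B_2U),\qquad T_U=(C+D_2K_r)\Xi_U+D_1+D_2U.
$$
We measure the quality of $W$ at frequency $\omega$ by
$$
\delta_W(\omega)=\min\big\{\|\chi'-j\omega\chi\|_{L_2[-1,0]}:\ \chi\in W+jW,\ \chi(0)=1\big\}.
$$

**Theorem 4.** *For each stabilizable plant there are $b,\beta_0>0$ with the following property. If $U\in\mathbb A_0$ and*
$$
\beta:=\sup_\omega\ \delta_W(\omega)\big(\|G_0(j\omega)\|+\|\Xi_U(j\omega)\|\big)<\beta_0,
$$
*then $\gamma(W)\le\|T_U\|_\infty+b\beta$.*

*Proof.* By uniform approximation we may assume that $U$ is rational. Realize the control as
$$
\dot\xi=A_c\xi+B_cx+B_Uw,\qquad u=C_c\xi+D_cx,
$$
with $A_c$ Hurwitz. We use hats for the closed-loop operators and for the spaces augmented by $\xi$. The closed loop is a retarded system with characteristic function $\det(sI-A_c)\det(\Delta-B_2K_r)$, so $\hat{\mathcal A}$ generates an exponentially stable semigroup.

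For $\hat z=(z,\zeta)\in\hat Z_W$, define $L(\hat z,v)\in\hat X_W$ by
$$
\langle L(\hat z,v),e\rangle=\langle\hat z,\hat{\mathcal A}e\rangle+v^T\hat{\mathcal C}e\qquad\text{for all }e\in\hat X_W.
$$
Put $t=\|T_U\|_\infty$, $\gamma=t+b\beta$, $\lambda=\beta$ and $\hat o=o+B_U^T\zeta$. We verify the hypothesis of Lemma 1 for $E(\hat z,v)=\hat\Pi\hat z$ and
$$
H=\lambda\Sigma(z,v)+|\hat o|^2/\gamma-\gamma|v|^2.
$$

First suppose that $L(\hat z,v)=j\omega\hat\Pi\hat z$. Testing with $e=(0,\xi)$ gives $\zeta=(j\omega I-A_c^T)^{-1}C_c^T\mu$. Write
$$
z_i(\theta)=e^{-j\omega(\theta+\tau_i)}f_i+r_i(\theta),
$$
and let $\chi$ attain $\delta_W(\omega)$. Test with $e=((x,\chi x),0)$ and use
$$
\int_{-\tau_i}^0e^{-j\omega(\theta+\tau_i)}(\chi'-j\omega\chi)\,d\theta=e^{-j\omega\tau_i}-\chi(-\tau_i).
$$
With all transfer functions evaluated at $j\omega$, we obtain
$$
(\Delta-B_2K_r)^Tz_0=(C+D_2K_r)^Tv+\eta,\qquad\eta=\sum_i\int_{-\tau_i}^0(\chi'-j\omega\chi)\,r_i\,d\theta.
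$$
It follows that $\hat o=T_U^Tv+\Xi_U^T\eta$. Since $|\eta|\le\sqrt K\,\delta_W(\omega)\|r\|$, there is an $a\ge1$, independent of $U$ and $W$, such that
$$
|\hat o|\le t|v|+a\beta\|r\|,\qquad |z_0|^2+\sum_i|f_i|^2\le a\big(|v|^2+\beta^2\|r\|^2\big). \tag{8}
$$
Also, $\|r_i\|^2\le2\|z_i\|^2+2\tau_i|f_i|^2$ and $\tau_i\le1$, so
$$
\Sigma(z,v)\le2\sum_i|f_i|^2-\tfrac12\|r\|^2. \tag{9}
$$

Next suppose that $\hat\Pi\hat z=0$, so that $\zeta=0$. Differentiation is bounded on $W$, and $|\omega|\,\|G_0(j\omega)\|\to1$. Letting $\omega\to\infty$ in the definition of $\beta$ thus gives a $\chi\in W$ with $\chi(0)=1$ and $\|\chi\|\le\beta$. Since $z\perp X_W$, we have $z_0=-\sum_i\int\chi z_i$. As $\|D_1\|\le t$, estimates (8) and (9) again hold, now with $r_i=z_i$ and after enlarging $a$ if necessary.

In either case, the Cauchy-Schwarz inequality gives $|\hat o|^2/\gamma\le t|v|^2+a^2\beta\|r\|^2/b$. Hence
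$$
H\le\beta(2a-b)|v|^2+\beta\big(a^2/b+2a\beta^2-\tfrac12\big)\|r\|^2.
$$
Take $b=8a^2$ and $\beta_0^2=1/(8a)$. Then $H<0$ unless $v=0$ and $r=0$, in which case $\hat z=0$. Lemma 1 now provides a symmetric $\hat Y$ with
$$
2\langle\hat Y\hat\Pi\hat z,L(\hat z,v)\rangle+H<0\qquad\text{for all }(\hat z,v)\ne0. \tag{10}
$$

We claim that $\hat{\mathcal P}_0=\hat\Pi\hat Y\hat\Pi+\lambda\operatorname{diag}(\mathcal S,0)$ is nonnegative. If $\hat z$ is in the domain of $\hat{\mathcal A}^*$, then each $z_i\in H^1$, so $\hat{\mathcal P}_0\hat z$ is in the domain of $\hat{\mathcal A}$. Using (5), (10) with $v=0$, and the decomposition in Lemma 3, we find
$$
\langle\hat{\mathcal A}^*\hat z,\hat{\mathcal P}_0\hat z\rangle=\langle\hat z,\hat{\mathcal A}\hat{\mathcal P}_0\hat z\rangle\le0.
$$
Thus $\langle\hat z,\hat{\mathcal P}_0\hat z\rangle$ is nonincreasing along the adjoint semigroup and tends to zero. The claim follows by density.

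Finally, set $\zeta=0$. The claim becomes (6), and (10) becomes (7), with $Y=\hat Y_{11}$ and $\mathcal Zz=D_c(\hat Y_{11}\Pi z)_0+C_c\hat Y_{21}\Pi z$. $\blacksquare$

## IV. A Basis Constructed from the Zeros of the Plant

Theorem 4 tells us where a basis needs to be accurate. We first show how to make it accurate at prescribed points, using Hermite interpolation.

**Lemma 5.** *Let $d\ge\nu\ge1$ be integers. Let $s_1,\dots,s_J$ be a list of points in $|s|\le4\nu$ which is symmetric under conjugation. Put $\Lambda(s)=s^{d+1}\prod_k(s-s_k)$, and let $W$ be the space of real solutions of $\Lambda(\partial_\theta)\chi=0$. Then*

*(a) $\delta_W(\omega)\le|\omega|/\nu$ for all $\omega$;*

*(b) $\delta_W(\omega)\le8\nu e^{8\nu}4^{-d}\prod_k\big(|j\omega-s_k|/\nu\big)$ for $|\omega|\le2\nu$.*

*Proof.* (a) For $\omega=0$, take $\chi=1$. Otherwise let $L_k$, $k\le\nu$, be the Legendre polynomials on $[-1,0]$, with $L_k(0)=1$ and $\|L_k\|^2=1/(2k+1)$. The polynomial $\chi_k=\sum_l(j\omega)^{-l}L_k^{(l)}$ satisfies $j\omega\chi_k-\chi_k'=j\omega L_k$. Moreover,
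$$
|\chi_k(0)|^2=\Big|\sum_{l=0}^k\frac{(k+l)!}{l!\,(k-l)!}(j\omega)^{-l}\Big|^2=\sum_{l=0}^k\frac{(k+l)!\,(2l)!}{(k-l)!\,(l!)^2}\,\omega^{-2l}\ge1,
$$
by the modulus formula for spherical Bessel functions [14, 10.1.27]. Minimizing over combinations of the $\chi_k$ gives
$$
\delta_W(\omega)^2\le\frac{\omega^2}{\sum_{k\le\nu}(2k+1)|\chi_k(0)|^2}\le\frac{\omega^2}{(\nu+1)^2}.
$$

(b) Define
$$
\chi(\theta)=\frac1{2\pi j}\oint_{|s|=8\nu}\frac{\Lambda(s)-\Lambda(j\omega)}{(s-j\omega)\Lambda(s)}\,e^{s\theta}ds.
$$
Then $\Lambda(\partial_\theta)\chi=0$, the residue at infinity gives $\chi(0)=1$, and
$$
\chi'-j\omega\chi=-\frac1{2\pi j}\oint_{|s|=8\nu}\frac{\Lambda(j\omega)}{\Lambda(s)}\,e^{s\theta}ds.
$$
On the contour, $|\omega/s|\le1/4$, $|s-s_k|\ge\nu$ and $|e^{s\theta}|\le e^{8\nu}$. $\blacksquare$

**Corollary 6.** *For a stabilizable plant, $\gamma^*\le\|T_U\|_\infty$ for every $U\in\mathbb A_0$.*

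*Proof.* Take $J=0$ and $d=7\nu$ in Lemma 5. Then $\beta\to0$ as $\nu\to\infty$, so Theorem 4 and Lemma 3 give the result. $\blacksquare$

Corollary 6 carries no rate, since $U$ may grow rapidly as the optimum is approached. To control this growth, suppose that the plant is left-invertible, and fix a maximal minor $q\not\equiv0$ of $M$. If $M$ is square, the zeros of $q$ are the invariant zeros of the plant.

**Theorem 7.** *Suppose that (2) is stabilizable and left-invertible. Let $W_\nu$ be the space of Lemma 5, where the $s_k$ are the zeros of $q$ in $|s|\le4\nu$, counted with multiplicity, and $d=d_0\nu$ for a sufficiently large integer $d_0$ depending only on the plant. Then for all large $\nu$,*
$$
\dim W_\nu\lesssim\nu,\qquad0\le\gamma(W_\nu)-\gamma^*\lesssim\sqrt{\log\nu/\nu}.
$$
*If $D_1=0$ or $\|D_1\|<\gamma^*$, then $\gamma(W_\nu)-\gamma^*\lesssim\log\nu/\nu$.*

*Proof.* We take a nearly optimal design and roll it off, as is classical for delay systems [15]. The basis accounts for the zeros at frequencies below $2\nu$, and the filter suppresses the effect of all the others.

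*Step 1: Estimates for $q$.* After multiplication by an exponential, which changes neither the zeros nor $|q(j\omega)|$, we have
$$
q=q_0+\sum_{l\ge1}q_le^{-a_ls}.
$$
Here the sum is finite, $a_l>0$, the $q_l$ are polynomials of degree at most $n$, and $q_0\ne0$. Thus $|q(s)|\le e^{c(1+|s|)}$, and $|q(\nu)|\gtrsim1$ for large $\nu$. Jensen's formula, centered at $\nu$, gives $J\lesssim\nu$. This proves the bound on $\dim W_\nu$.

The entire function $h=q/\prod_k((s-s_k)/\nu)$ has no zeros in $|s|\le4\nu$. It satisfies $|h|\le e^{c\nu}$ on $|s|=5\nu$, and $|h(\nu)|\gtrsim5^{-J}$. Harnack's inequality for $c\nu-\log|h|$ therefore yields
$$
|q(j\omega)|\ge e^{-c\nu}\prod_k\big(|j\omega-s_k|/\nu\big)\qquad\text{for }|\omega|\le2\nu. \tag{11}
$$
Let $\tilde q$ be $q/(s+1)^n$, scaled so that $\|\tilde q\|_\infty=1$. Then $|\tilde q(\nu)|\gtrsim\nu^{-n}$, and (1) with $\sigma=\nu$ gives
$$
\int_\nu^\infty\frac{\log(1/|\tilde q(j\omega)|)}{\omega^2}\,d\omega\lesssim\frac{\log\nu}\nu. \tag{12}
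$$

*Step 2: A nearly optimal design.* Choose a stabilizing controller (3), with transfer function $\hat K$, whose closed loop $T$ has norm $g\le\gamma^*+1/\nu$. Note that $g\ge\|D_1\|$. Put
$$
\Xi=(\Delta-B_2\hat K)^{-1}B_1,\qquad U_*=(\hat K-K_r)\Xi.
$$
Then $U_*\in\mathbb A_0$, it is analytic across the imaginary axis, and $T=T_{U_*}$. Since
$$
M\begin{bmatrix}\Xi\\\hat K\Xi\end{bmatrix}=\begin{bmatrix}B_1\\T-D_1\end{bmatrix},
$$
Cramer's rule gives, uniformly in $\nu$,
$$
|\tilde q(j\omega)|\,\big(1+\|U_*(j\omega)\|\big)\lesssim1. \tag{13}
$$

*Step 3: The filter.* Let $\psi$ equal $0$ on $[0,\nu]$, equal $1$ on $[2\nu,\infty)$, and be linear in between. Define
$$
p(\omega)=\psi(\omega)\log\big(\omega(1+\|U_*(j\omega)\|)\big),\qquad F(s)=\exp\Big(-\frac2\pi\int_0^\infty\frac{s\,p(\omega)}{s^2+\omega^2}\,d\omega\Big).
$$
By (12) and (13), $\int p(\omega)\omega^{-2}d\omega\lesssim\log\nu/\nu$. The function $F$ is the outer function with boundary modulus $e^{-p(|\omega|)}\le1$. It is continuous up to the axis because $p$ is locally Lipschitz [10].

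For $|s|\le\nu/2$ we use $|1-F|\le|\log F|$, and otherwise we use $|1-F|\le2$. In both cases,
$$
|1-F(s)|\lesssim|s|\log\nu/\nu. \tag{14}
$$

Let $1/\nu\le\varepsilon\le1$ and $\rho=g+\varepsilon$. Apply Lemma 2 to $D_1$, $T(s)$ and $F(s)$, and set $U=U_*\Theta\in\mathbb A_0$. Writing $T_0$ for the closed loop with $U=0$, we have
$$
T_U=D_1+(T-D_1)\Theta+(T_0-D_1)(I-\Theta).
$$
Since $\|T_0(s)-D_1\|\lesssim(1+|s|)^{-1}$, Lemma 2 and (14) give
$$
\|T_U\|_\infty\le\rho+c\,\frac{\rho^2}{\rho^2-\|D_1\|^2}\cdot\frac{\log\nu}\nu. \tag{15}
$$
Lemma 2 also gives $\|\Theta\|\le2\rho|F|/\varepsilon\lesssim\nu|F|$.

*Step 4: The value of $\beta$.* For $|\omega|\ge2\nu$, the definition of $p$ gives $\|U(j\omega)\|\lesssim\nu/|\omega|\le1$. Thus $\|G_0\|+\|\Xi_U\|\lesssim1/|\omega|$, and by Lemma 5(a) these frequencies contribute $O(1/\nu)$ to $\beta$.

For $|\omega|\le2\nu$, (13) gives $|q|\,(\|G_0\|+\|\Xi_U\|)\lesssim\nu^{n+1}$. On the other hand, Lemma 5(b) and (11) give
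$$
\delta_{W_\nu}(\omega)\le e^{c\nu}4^{-d_0\nu}|q(j\omega)|,
$$
with $c$ independent of $d_0$. For large $d_0$, we conclude that $\beta\lesssim1/\nu$. By Theorem 4, $\gamma(W_\nu)\le\|T_U\|_\infty+c/\nu$.

The first fraction in (15) is at most $\rho/\varepsilon$, so $\varepsilon=\sqrt{\log\nu/\nu}$ proves the first rate. If $D_1=0$ or $\|D_1\|<\gamma^*$, that fraction is bounded, and we take $\varepsilon=1/\nu$. $\blacksquare$

## V. A Lower Bound for Certificates of Finite Cut Rank

We now show that Theorem 7 cannot be improved by a better basis or, when $K\ge2$, by a richer class of kernels.

### A. Certificates and Their Cut Rank

A *certificate of level $\gamma$* consists of a linear state feedback and a symmetric bilinear form $V$ on $X$, with $V(\mathbf x,\mathbf x)\ge\epsilon|x|^2$ for some $\epsilon>0$. We require that the closed loop have a unique solution in $X$ for each initial state in $X$ and each $w\in C_c^\infty$, and that
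$$
V(\mathbf x(t),\mathbf x(t))-V(\mathbf x(0),\mathbf x(0))\le\int_0^t\big(\gamma|w|^2-|y|^2/\gamma\big). \tag{16}
$$

Cut each delay channel at its midpoint. Let $Z^-$ consist of the elements with $x=0$ and $\phi_i=0$ on $[-\tau_i/2,0]$. Let $Z^+$ be its orthogonal complement, and let $X^\pm=X\cap Z^\pm$. The *cut rank* of a certificate is the rank of $V$ on $X^+\times X^-$.

For a coercive self-adjoint $\mathcal P$, the block inversion formula shows that the blocks of $\mathcal P$ and $\mathcal P^{-1}$ from $Z^-$ to $Z^+$ have the same rank. A multiplier contributes nothing to this block. Hence every solution of order $N$ gives a certificate of cut rank at most $N$.

*Remark (PIE kernels).* In [3], [4], the channels are rescaled to a common interval, and the state is $\mathbf x_f=(x,\phi_i')$, with $\mathbf x=\mathcal T\mathbf x_f$. The kernel of $\mathcal P$ is a polynomial of degree $d$ on each side of the diagonal. Its block from $Z^-$ to $Z^+$ has rank at most $nK(d+1)$, and $\mathcal T^{-1}X^\pm\subset Z^\pm$. Thus $\langle\mathbf x_f,\mathcal P^{-1}\mathbf x_f\rangle$ has cut rank $O(d)$.

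When the closed loop and its dual are well posed, the synthesis inequality of [3] makes this form a certificate. Indeed, it says that the dual map $(\mathcal T^*z(0),v)\mapsto(\mathcal T^*z(t),o)$ is a contraction from the weights $(\mathcal P,\gamma)$ to $(\mathcal P,1/\gamma)$. Differentiating $\langle z(t-\sigma),\mathcal T\mathbf x_f(\sigma)\rangle$ in $\sigma$ identifies its adjoint, up to time reversal, with $(\mathbf x_f(0),w)\mapsto(\mathbf x_f(t),y)$. Contractivity of the adjoint is (16).

### B. A Plant with Four States

Let $(\tau',\tau'')=(\tau_1,\tau_2)$ if $K\ge2$, and $(\tau',\tau'')=(0,1)$ if $K=1$. For $\kappa\in\{0,1\}$, consider
$$
\begin{aligned}
&\dot x_1=x_1+x_2+(1+\kappa)w,\qquad\dot x_2=x_3,\qquad\dot x_3=u_1,\qquad\dot x_4=u_2,\\
&y_1=x_2+\kappa w,\qquad y_2(t)=x_3(t-\tau'')+x_4(t-\tau').
\end{aligned}\tag{17}
$$
The state equation is a controllable ODE, and $M(s)$ is invertible for $s\neq1$. Thus the plant is stabilizable and left-invertible.

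Let $T$ be the transfer function from $w$ to $y_1$ under a stabilizing controller or a certificate. Since $x_1$ stays bounded for $w\in C_c^\infty$, evaluating the Laplace transform of the first equation at $s=1$ gives
$$
T(1)=-1. \tag{18}
$$
Hence $\gamma^*\ge1$. Conversely, let
$$
\Xi_2(s)=-(1+\kappa)\,\frac{1+a}{s+a}\Big(\frac{1+b}{s+b}\Big)^2.
$$
Take $x_2=\Xi_2w$, $u_1=s^2\Xi_2w$ and $u_2=-e^{-(\tau''-\tau')s}u_1$. The transfer functions to all states and controls then lie in $\mathbb A_0$, and $y_2=0$. Letting $b\to\infty$ and then $a\to\infty$, we get $\|\kappa+\Xi_2\|_\infty\to1$. By Corollary 6, $\gamma^*=1$.

The delays in (17) thus cost nothing, because the controller can cancel $y_2$. The next lemma shows that a certificate can verify this cancellation in only finitely many directions. Below, the system is at rest before the support of $w$.

**Lemma 8.** *Consider a certificate of level $\gamma$ for (17). If $K\ge2$, suppose that it has cut rank at most $N$. If $K=1$, suppose that it comes from a solution of order at most $N$. Put $m=N+4K$. Then there is an interval $I$ of length $h\le1/2$, depending only on the delays, such that*
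$$
\|x_3\|_{L_2(I)}\le\gamma\|w\|_{L_2}
$$
*for all $w$ in a subspace of $C_c^\infty(\mathbb R)$ of codimension at most $m$.*

*Proof.* Let $\mathbf x$ be the state at time $0$. By (16), $V(\mathbf x,\mathbf x)\le\gamma\|w\|^2$.

Suppose that $K\ge2$. Impose the $4K$ linear conditions $x(-\tau_i/2)=0$, so that $\mathbf x=\mathbf x^++\mathbf x^-$ with $\mathbf x^\pm\in X^\pm$. At most $N$ further linear conditions make $V(\cdot,\mathbf x^-)$ vanish on $X^+$. Then
$$
V(\mathbf x^-,\mathbf x^-)\le V(\mathbf x,\mathbf x)\le\gamma\|w\|^2.
$$
Restart the closed loop from $\mathbf x^-$ with no disturbance. By (16), its output $y^-$ satisfies $\|y^-\|\le\gamma\|w\|$.

Let $h=\frac12\min(\tau_1,\tau_2-\tau_1)$ and $t\in[\tau_1/2,\tau_1/2+h]$. Both terms of $y_2^-(t)$ are read from the initial state. Since $t-\tau_1\in[-\tau_1/2,0]$, the second term is zero. Since $t-\tau_2\le-\tau_2/2$, the first is $x_3(t-\tau_2)$. This proves the claim with $I=[\tau_1/2-\tau_2,\ \tau_1/2-\tau_2+h]$.

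Now suppose that $K=1$. In [1, Thm. 5], the left side of (4) is written as the form of a nonpositive operator. Its multiplier is $S_1'$ and, since $D_2=0$, its matrix part has the principal submatrix
$$
\begin{bmatrix}-\gamma I&C_1S_1(-1)\\S_1(-1)C_1^T&-S_1(-1)\end{bmatrix}.
$$
Both are therefore nonpositive. It follows that $C_1S_1(\theta)C_1^T\le C_1S_1(-1)C_1^T\le\gamma I$, and hence $S_1(\theta)^{-1}\ge C_1^TC_1/\gamma$.

The operator $\mathcal P^{-1}-\operatorname{diag}(I,S_1^{-1})$ has rank at most $N+4$. If $\mathbf x$ is in its kernel, then $V(\mathbf x,\mathbf x)\ge\|x_3\|^2_{L_2[-1,0]}/\gamma$. We may take $I=[-1/2,0]$. $\blacksquare$

We turn this into a bandwidth limit using Szegő's inequality for Toeplitz determinants, whose short proof we include.

**Lemma 9.** *Under the hypotheses of Lemma 8, suppose that $\gamma\le2$, and let $\Omega=8\pi m/h$. Then*
$$
\frac1{2\Omega}\int_{-\Omega}^\Omega\log|T(j\omega)-\kappa|\,d\omega\le-\tfrac34\log m.
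$$

*Proof.* The map $\mathcal H:w\mapsto x_2$ extends to $L_2(\mathbb R)$, with transfer function $T-\kappa$ and norm at most $3$. Add to the conditions of Lemma 8 the requirement that $x_2$ be orthogonal to the first $m$ elements of the cosine basis of $L_2(I)$. Since $\dot x_2=x_3$, on a subspace of codimension at most $2m$ we have
$$
\|x_2\|_{L_2(I)}\le\frac h{\pi m}\|x_3\|_{L_2(I)}\le\frac{\|w\|}{\pi m}. \tag{19}
$$

Divide $I$ into $8m$ equal cells, with $L_2$-normalized indicator functions $e_k$. Let $\Gamma$ be the Gram matrix of the functions $\mathcal H^*e_k$. Its eigenvalues are at most $9$. By (19), the min-max principle and the density of $C_c^\infty$, at most $2m$ of them exceed $(\pi m)^{-2}$. Therefore
$$
\frac{\log\det\Gamma}{8m}\le\tfrac12\log3-\tfrac32\log(\pi m). \tag{20}
$$

For a unit vector $a$, put $\hat a(\vartheta)=\sum_ka_ke^{jk\vartheta}$. By Plancherel's theorem,
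$$
a^T\Gamma a=\frac1{2\pi}\int_{\mathbb R}|T(j\Omega\vartheta/\pi)-\kappa|^2\,\frac{\sin^2(\vartheta/2)}{(\vartheta/2)^2}\,|\hat a(\vartheta)|^2d\vartheta.
$$
Restrict the integral to $[-\pi,\pi]$. There the middle factor is at least $4/\pi^2$, and $|\hat a|^2d\vartheta/2\pi$ is a probability measure. Apply Jensen's inequality and sum over an orthonormal basis of eigenvectors, for which $\sum|\hat a|^2=8m$. This gives
$$
\frac{\log\det\Gamma}{8m}\ge\log\frac4{\pi^2}+\frac1\Omega\int_{-\Omega}^\Omega\log|T(j\omega)-\kappa|\,d\omega.
$$
By (20), the mean in the statement is at most $\frac14\log(3\pi/16)-\frac34\log m$, and $3\pi<16$. $\blacksquare$

**Theorem 10.** *For every set of delays there is a $c>0$ such that the following holds for all $N\ge2$. Every solution of level $\gamma$ and order at most $N$ for (17) satisfies*
$$
\gamma\ge1+c\sqrt{\log N/N}\quad\text{if }\kappa=1,\qquad\qquad\gamma\ge1+c\log N/N\quad\text{if }\kappa=0.
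$$
*If $K\ge2$, the same bounds hold for every certificate of level $\gamma$ and cut rank at most $N$.*

*Proof.* The hypotheses weaken as $N$ grows, so it suffices to treat large $N$ and $\gamma\le2$. For nonzero $g$ with $\|g\|_\infty\le1$, inequality (1) with $\sigma=1$ implies
$$
\log|g(1)|\le\frac1{\pi\Omega}\cdot\frac1{2\Omega}\int_{-\Omega}^\Omega\log|g(j\omega)|\,d\omega. \tag{21}
$$

If $\kappa=0$, take $g=T/\gamma$, and recall that $\gamma\ge1$. By (18), (21) and Lemma 9,
$$
\gamma-1\ge\log\gamma\ge\frac{3h}{32\pi^2}\cdot\frac{\log m}m.
$$

If $\kappa=1$, let $\varepsilon=\max(\gamma-1,m^{-1/2})$ and $\rho=1+\varepsilon$, and take
$$
g=\frac{\rho(1-T)}{\rho^2-T}.
$$
Since $|T|\le\rho$, we have $|g|\le1$ and $|g|\le|T-1|/\varepsilon\le\sqrt m\,|T-1|$. By Lemma 9, the mean of $\log|g|$ on $[-\Omega,\Omega]$ is at most $-\frac14\log m$. By (18), $1/g(1)=1+\varepsilon^2/(2\rho)$. Hence (21) gives
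$$
\varepsilon^2\ge\frac h{16\pi^2}\cdot\frac{\log m}m.
$$
For large $m$ the right side exceeds $1/m$, so $\varepsilon=\gamma-1$. $\blacksquare$

Combining Lemma 3 with Theorems 7 and 10 gives the exact worst-case rate.

**Corollary 11.** *Fix any delays, and let $\gamma_N$ be the infimum of the levels of all solutions of order at most $N$, over all bases. Every stabilizable, left-invertible plant satisfies $\gamma_N-\gamma^*=O(\sqrt{\log N/N})$, and those with $D_1=0$ satisfy $\gamma_N-\gamma^*=O(\log N/N)$. These orders are attained by (17) with $\kappa=1$ and $\kappa=0$, respectively.*

## VI. Incommensurate Delays and Bases Fixed in Advance

The basis of Theorem 7 uses the roots of a transcendental function. In this section we show that, for incommensurate delays, no algebraic procedure can take the place of that information.

Suppose that two of the delays, $\sigma_1$ and $\sigma_2$, have an irrational ratio. For $(R_1,R_2)$ in the torus $\mathbb T^2=SO(2)\times SO(2)$, consider the following plant, in which all signals take values in $\mathbb R^2$:
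$$
\begin{aligned}
&\dot x_1=-x_1+w,\qquad\dot x_2=-x_2+u,\\
&y(t)=x_1(t)+2x_2(t)-R_1x_2(t-\sigma_1)-R_2x_2(t-\sigma_2).
\end{aligned}\tag{22}
$$
Each of these plants is stable and left-invertible, and has $D_1=0$.

A *semialgebraic hierarchy* is a sequence of semialgebraic functions $\Gamma_d:\mathbb T^2\to[0,\infty]$ with $\Gamma_d\ge\gamma^*$. By the Tarski-Seidenberg theorem, the optimal value of a finite system of LMIs or BMIs is semialgebraic if its data are polynomial in the plant matrices. The dependence on the delays and on $d$ may be arbitrary. Examples are the degree-$d$ conditions of [1], and the bounds $\gamma(W_d)$ for any spaces $W_d$ chosen without knowledge of the plant matrices.

**Theorem 12.** *Suppose that $\sigma_1/\sigma_2$ is irrational. Let $\Gamma_d$ be a semialgebraic hierarchy, and let $\varepsilon_d>0$ tend to zero. Then for a residual set of $(R_1,R_2)\in\mathbb T^2$, the plant (22) has $\gamma^*=0$ and no invariant zeros in $\operatorname{Re}s\ge0$, but*
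$$
\limsup_{d\to\infty}\ \Gamma_d/\varepsilon_d=\infty.
$$

*Proof.* Let $\alpha_1,\alpha_2$ be the rotation angles, and put
$$
E(s)=2I-R_1e^{-\sigma_1s}-R_2e^{-\sigma_2s}.
$$
Then $\det M=\pm(s+1)^2\det E$. The matrix $E(s)$ is normal, with eigenvalues $2-e^{\pm j\alpha_1-\sigma_1s}-e^{\pm j\alpha_2-\sigma_2s}$. For $\operatorname{Re}s\ge0$, these have nonnegative real part. One of them vanishes exactly when $s=j\omega$ and $(\alpha_1,\alpha_2)=\pm\ell(\omega)$, where
$$
\ell(\omega)=(\omega\sigma_1,\omega\sigma_2)\bmod2\pi.
$$
The curve $\ell(\mathbb R)$ is meagre, and it is dense by Kronecker's theorem. This use of density is standard in the study of exponential polynomials [16].

We first compute $\gamma^*$ off the curve. Take $K_r=0$ and $U=-(E+\eta I)^{-1}/(1+\eta s)$ with $\eta>0$. Then
$$
T_U=\frac1{s+1}\Big(I-\frac{E(E+\eta I)^{-1}}{1+\eta s}\Big).
$$
The bracket has norm at most $2$, and it tends to zero locally uniformly on the axis as $\eta\to0$. By Corollary 6, $\gamma^*=0$.

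At the point $\ell(\omega)$, every stable closed loop has the form $I/(s+1)+E\,\Xi_2$ with $\Xi_2\in H_\infty$. Multiplying by a left null vector of $E(j\omega)$ and letting $s\to j\omega$, we obtain
$$
\Gamma_d(\ell(\omega))\ge(1+\omega^2)^{-1/2}\qquad\text{for all }d. \tag{23}
$$

The semialgebraic function $\min(\Gamma_d,1)$ is continuous outside the zero set of a polynomial $p_d$ which does not vanish identically on $\mathbb T^2$ [17]. The function $p_d\circ\ell$ is real analytic, and it is not identically zero because $\ell(\mathbb R)$ is dense. Hence, for all $\omega$ outside a countable set, every $\min(\Gamma_d,1)$ is continuous at $\ell(\omega)$.

Let $O_k$ be the interior of the set on which $\Gamma_d>\sqrt{\varepsilon_d}$ for some $d\ge k$. By (23) and continuity, $O_k$ contains $\ell(\omega)$ for all $\omega$ outside this countable set. Thus $O_k$ is open and dense. The set $\bigcap_kO_k\setminus\ell(\mathbb R)$ is residual, and each of its points has the stated properties. $\blacksquare$

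The assumption $\Gamma_d\ge\gamma^*$ was used only in (23), which holds for any linear time-invariant controller that makes the map from $w$ to $x$ stable. The theorem therefore also covers hierarchies whose controllers are dynamic or act on the derivative of the history, as in [3]. On the very same plants, Theorem 7 gives an error of $O(\log N/N)$.

## VII. Conclusion

For stabilizable, left-invertible plants and any fixed delays, the best worst-case error of the synthesis conditions of [1] at order $N$ is of exact order $\sqrt{\log N/N}$. Without disturbance feedthrough it is $\log N/N$. When there are at least two delays, no quadratic certificate of cut rank $N$ improves on these rates. They are attained by an explicit SDP whose basis is built from the zeros of the plant, whereas for incommensurate delays no semialgebraic hierarchy has any rate.

The construction assumes exact arithmetic, and we have not studied its numerical conditioning. We have also not determined the best rate for regular plants, or for plants which are not left-invertible.

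## References

[1] M. M. Peet, "A convex solution of the $H_\infty$-optimal controller synthesis problem for multi-delay systems," arXiv:1806.08071, 2018; *SIAM J. Control Optim.*, 2020. Theorem numbers refer to the 2018 preprint.

[2] M. M. Peet, "SOS methods for multi-delay systems: A dual form of Lyapunov-Krasovskii functional," arXiv:1605.04094.

[3] S. Shivakumar, A. Das, and M. M. Peet, "Dual representations and $H_\infty$-optimal control of partial differential equations," arXiv:2208.13104.

[4] D. Braghini, E. S. Tognetti, and M. M. Peet, "Static output feedback stabilization of linear systems with multiple delays," arXiv:2605.16631.

[5] Q. Feng, W. X. Zheng, X. Wang, and F. Xiao, "Robust control of general linear delay systems under dissipativity: Part I," arXiv:2504.00165.

[6] M. Bajodek, A. Seuret, and F. Gouaisbaut, "On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation," arXiv:2207.08423.

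[7] K. Glover, J. Lam, and J. R. Partington, "Rational approximation of a class of infinite-dimensional systems II: Optimal convergence rates of $L_\infty$ approximants," *Math. Control Signals Systems*, vol. 4, 1991.

[8] T. H. Scholl, "On a state-space realization of Padé approximations for linear systems with a delay: The Legendre-tau discretization," arXiv:2612.08400.

[9] J. S. Freudenberg and D. P. Looze, "Right half plane poles and zeros and design tradeoffs in feedback systems," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[10] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[11] A. Rantzer, "On the Kalman-Yakubovich-Popov lemma," *Systems Control Lett.*, vol. 28, 1996.

[12] T. Iwasaki and S. Hara, "Generalized KYP lemma: Unified frequency domain inequalities with design applications," *IEEE Trans. Automat. Control*, vol. 50, 2005.

[13] M. G. Safonov, D. J. N. Limebeer, and R. Y. Chiang, "Simplifying the $H^\infty$ theory via loop-shifting, matrix-pencil and descriptor concepts," *Int. J. Control*, vol. 50, 1989.

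[14] M. Abramowitz and I. A. Stegun, *Handbook of Mathematical Functions*. National Bureau of Standards, 1964.

[15] D. S. Flamm and S. K. Mitter, "$H^\infty$ sensitivity minimization for delay systems," *Systems Control Lett.*, vol. 9, 1987.

[16] C. E. Avellar and J. K. Hale, "On the zeros of exponential polynomials," *J. Math. Anal. Appl.*, vol. 73, 1980.

[17] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
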